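# The Asymptotically Exact Gap of Time-Sharing in Weak PIR with Colluding Servers under Mutual Information Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In weak private information retrieval (WPIR), a client lowers its download by leaking some information about which of $M$ files it wants. For $N$ replicated servers, any $T$ of which may collude, Anand, Seshadri, Krishnan and Kurri proposed time-sharing the Sun-Jafar scheme with a clean download. We determine how far their trade-off under mutual information leakage can be improved when $2\le T<N$ are fixed and $M\to\infty$. No scheme, linear or not, reduces their leakage by more than the fraction $(\beta+o(1))/(M^{(N-1)/T}\ln M)$, where $\beta=2^{\max\{1,(T-1)/(N-T)\}}$. This bound is uniform over all rates between the PIR capacity and $1$. A scheme with decoy downloads attains it, except in a vanishing neighbourhood of rate $1$. For every $M\ge2$, time-sharing is strictly suboptimal at all intermediate rates, but its leakage is optimal up to a factor depending only on $N$. Without collusion, no such factor exists.

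## I. Introduction

Private information retrieval (PIR) [3] lets a client fetch one of $M$ files from $N$ servers without disclosing the file's index. Its efficiency is measured by the download cost $D$, the reciprocal of the rate. Suppose every server stores all files and any $T$ servers may collude. Sun and Jafar [4] showed that the least cost of perfect privacy is then
$$D_0=1+r+\dots+r^{M-1},\qquad r=T/N .$$

Weak PIR (WPIR) goes below $D_0$ by allowing leakage. For $T=1$, the schemes in [5]–[7] reweight the queries of the Tian-Sun-Chen (TSC) scheme [8]. Lin et al. [5] also gave converses for $T=1$ under restrictions on the query and answer alphabets, which are tight in certain cases with two servers and two files.

Anand et al. [1] introduced WPIR with $T$-collusion. They time-share the scheme of [4] with a *clean download*, in which one random server is asked for the desired file. By [1, Theorem 5], the resulting mutual information leakage, in nats, is
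$$\rho_{\mathsf{SJ}}(D)=\frac{(1-r)(D_0-D)}{1-r^{M-1}}\,\ln M,\qquad 1\le D\le D_0. \tag{1}$$
In [2], they proved that (1) is optimal within their class of schemes when $r\le0.79587$, and found better members of that class for some larger $r$. They left open the problem of a tight converse for all schemes.

This work gives such a converse for large $M$. Let $\rho^*(D)$ be the infimum of the leakage over all schemes of cost at most $D$. For fixed $2\le T<N$ and $M\to\infty$, we prove that
$$\frac{\rho^*(D)}{\rho_{\mathsf{SJ}}(D)}=1-\frac{\beta+o(1)}{M^{\gamma}\ln M},\qquad \gamma=\frac{N-1}{T},\quad \beta=2^{\max\{1,\frac{T-1}{N-T}\}}, \tag{2}$$
uniformly in $1+M^{-1/2}\le D<D_0$. The error in (2) is relative, so the formula also gives the slope of the optimal trade-off at zero leakage. This is specific to collusion: for $T=1$, the ratio in (2) tends to $0$ as $D\to D_0$ (Remark 1).

The paper is organized as follows. Section III presents the scheme attaining (2) (Theorem 1). Section IV shows that, under collusion, small leakage forces the entropies of the answers close to those of the Sun-Jafar scheme. Section V uses this to prove the converse (Theorem 2).

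Our starting inequality is the recursion in the converse of [4]. Equality conditions for such recursions have been used to bound the file size of perfectly private schemes [8]–[10], and Lemma 3 is a quantitative argument of that kind. Dummy requests appear in [11], and our masked request is the two-server query of [3].

*Notation:* We write $[a:b]=\{a,\dots,b\}$ and $\lambda=\ln M$. Throughout, $2\le T<N$ are fixed. Asymptotic notation refers to $M\to\infty$ and is uniform over schemes and queries. The symbol $\nu$ denotes a quantity smaller than every fixed power of $1/M$. We write $x\lesssim y$ if $x\le M^{c}y$ for an exponent $c$ depending only on $N$. A *coalition* $\mathcal T$ is a set of $T$ servers, and $\langle\cdot\rangle$ is the average over coalitions. The fraction of coalitions that contain one given server and omit another is
$$s=\frac{T(N-T)}{N(N-1)}.$$
Note that $\gamma s=1-r$ and $s\ln\beta=\max(s,r-s)\ln2$.

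## II. System Model and Preliminaries

The files $W_1,\dots,W_M$ are independent and uniform on a common finite set of any size. The desired index $\theta$ is uniform on $[1:M]$. Server $n\in\mathcal N=[0:N-1]$ receives a query $Q_n$ from a countable set, and $(\theta,Q_{\mathcal N})$ is independent of the files. The answer $A_n$ is a function of $Q_n$ and the files, with length determined by $Q_n$. The client must recover $W_\theta$ without error. The cost is the expected total download divided by the file size. As in [1], the leakage is
$$\rho=\langle I(\theta;Q_{\mathcal T})\rangle .$$

A *realization* is a value of $(\theta,Q_{\mathcal N})$ with positive probability. The *view* of $\mathcal T$ is $Q_{\mathcal T}$. **Entropies of answers and files are computed for a fixed realization, in units of the file size.** They are therefore random variables, and those involving only files and answers from $\mathcal T$ are functions of its view. We write $\mathbb E$ for the expectation over realizations, and $\mathbb E_m$ for the expectation given $\theta=m$.

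Put $A=A_{\mathcal N}$, $\ell_n=H(A_n)$, $\ell(\mathcal A)=\sum_{n\in\mathcal A}\ell_n$ and $\ell=\ell(\mathcal N)$. A scheme of cost at most $D$ has $\mathbb E\ell\le D$. For a set $C$ of file indices and $m\notin C$, let
$$u_m(\mathcal T|C)=I(A_{\mathcal T};W_m|W_C)\in[0,1].$$
Since the files are independent, this is nondecreasing in $C$.

We use Han's inequality [12] in the following form: the average of $H(A_{\mathcal A}|W_C)$ over $|\mathcal A|=k$ is concave in $k$. In particular, $\langle H(A_{\mathcal T}|W_C)\rangle\ge rH(A|W_C)$.

For $\theta\notin C$, correctness gives
$$H(A|W_C)=1+H(A|W_{C\cup\theta}), \tag{3}$$
$$1-u_\theta(\mathcal T|C)\le H(A|A_{\mathcal T},W_C)\le\sum_{n\notin\mathcal T}H(A_n|W_C). \tag{4}$$
Let $\Delta=(1-r)\ell-1=\langle\ell(\mathcal T^c)-1\rangle$. Averaging the first inequality in (4) and applying Han's inequality gives
$$\Delta+\langle u_\theta(\mathcal T|C)\rangle\ge(1-r)\,I(A;W_C). \tag{5}$$

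The next lemma replaces the usual step in which privacy is used to change the desired index.

**Lemma 1.** *Let $\mathbb E',\mathbb E''\in\{\mathbb E,\mathbb E_1,\dots,\mathbb E_M\}$, and let $f$ be a function of one coalition's view with $|f|\le B$. Then*
$$|\mathbb E'f-\mathbb E''f|\le O(\sqrt{MB\rho})\left(\sqrt{\mathbb E'|f|}+\sqrt{\mathbb E''|f|}\right).$$
*If $f\ge0$, then $\mathbb E'f\le(1+\zeta)\mathbb E''f+O(MB\rho)$ for each fixed $\zeta>0$.*

*Proof:* Let $P$ be the law of the view, and $P_m$ its law given $\theta=m$. Then
$$\|\sqrt{P_m}-\sqrt P\|_2^2\le D_{\rm KL}(P_m\|P)\le M\tbinom NT\rho .$$
Factor $P'-P''=(\sqrt{P'}-\sqrt{P''})(\sqrt{P'}+\sqrt{P''})$ and apply Cauchy-Schwarz to obtain the first claim. For $f\ge0$, it gives $\sqrt{\mathbb E'f}\le\sqrt{\mathbb E''f}+O(\sqrt{MB\rho})$, which implies the second. ∎

## III. A WPIR Scheme with Decoy Downloads

### A. Query Generation and Server Responses

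The scheme has parameters $p,\epsilon\in[0,1]$. As in [1], the query $\#_k$ is answered by $W_k$. The client runs one of three cases.

- *Case 1 (probability $1-p$):* It runs the perfectly private scheme of [4].
- *Case 2 (probability $p(1-\epsilon)$):* It sends $\#_\theta$ to a uniformly random server.
- *Case 3 (probability $p\epsilon$):* It draws a uniform index $j\ne\theta$ and a uniform ordered pair $(a,b)$ of distinct servers. It sends the *decoy* $\#_j$ to $a$. If $s\ge r-s$, it sends the unordered pair $\{\theta,j\}$ to $b$, which returns $W_\theta+W_j$. Otherwise it sends $\#_\theta$ to $b$.

In Cases 2 and 3, the remaining servers receive the null query.

### B. Correctness, Rate and Privacy

The client recovers $W_\theta$ in every case, and the cost is $(1-p)D_0+p(1+\epsilon)$.

**Lemma 2.** *For $p=1$ and $\epsilon\to0$, uniformly in $M\ge2$, the leakage $\rho_1$ satisfies*
$$\rho_{\mathsf{SJ}}(1+\epsilon)-\rho_1=\epsilon s\left[1+\ln\frac{\beta r}{\epsilon s}-\frac{\gamma\lambda}{1-r^{M-1}}-\ln\frac M{M-1}+O(\epsilon)\right].$$

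*Proof:* A view is non-null with probability $r+\epsilon s$, and a null view leaves $\theta$ uniform.

The view is a lone query $\#_k$ with $k=\theta$ with probability $r+O(\epsilon)$, and with $k\neq\theta$ with probability $\epsilon s$. By symmetry, these views contribute
$$\epsilon s\left[1+\ln\frac r{\epsilon s}+\ln(M-1)+O(\epsilon)\right]$$
to $H(\theta|Q_{\mathcal T})$.

With probability $\epsilon\max(s,r-s)$, the view leaves two equally likely indices. This view is the lone pair $\{\theta,j\}$ in the first variant, and the two queries $\#_j,\#_\theta$ in the second. It contributes $\epsilon s\ln\beta$. All other views determine $\theta$.

Thus $\rho_1$ equals $(r+\epsilon s)\lambda$ minus these two contributions. Finally, (1) gives $\rho_{\mathsf{SJ}}(1+\epsilon)=r\lambda-\epsilon s\gamma\lambda/(1-r^{M-1})$. ∎

**Theorem 1.** *Let $2\le T<N$. For every $M\ge2$ and $1<D<D_0$, we have $\rho^*(D)<\rho_{\mathsf{SJ}}(D)$. As $M\to\infty$, uniformly in $1+M^{-1/2}\le D\le D_0$,*
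$$\rho^*(D)\le\left(1-\frac{\beta-o(1)}{M^\gamma\ln M}\right)\rho_{\mathsf{SJ}}(D).$$

*Proof:* For $D\ge1+\epsilon$, choose $p$ so that the cost is $D$. The leakage is at most $p\rho_1$ by convexity of mutual information, while $\rho_{\mathsf{SJ}}(D)=p\rho_{\mathsf{SJ}}(1+\epsilon)$.

For fixed $M$, the bracket in Lemma 2 is positive once $\epsilon$ is small, which proves the first claim. For the second, take $\epsilon=\beta rM^{-\gamma}/s$. This is eventually below $M^{-1/2}$, since $\gamma\ge1$. The bracket is then $1+o(1)$, and $\rho_{\mathsf{SJ}}(1+\epsilon)=(1+o(1))r\lambda$. ∎

## IV. Rigidity of WPIR Schemes under Collusion

In Sections IV and V, we fix any scheme with cost at most $D\le D_0$ and leakage $\rho$.

### A. Distance from the Sun-Jafar Entropies

Let $h_d=r+r^2+\dots+r^{M-d}$, with $h_M=0$. Define
$$x_{\mathcal T}(C)=H(A_{\mathcal T}|W_C)-h_{|C|}.$$
For $\theta\notin C$, equation (3) gives
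$$x_{\mathcal T}(C)-rx_{\mathcal T}(C\cup\theta)=\big[H(A_{\mathcal T}|W_C)-rH(A|W_C)\big]+rH(A|A_{\mathcal T},W_{C\cup\theta}). \tag{6}$$
Let $\sigma(C)$ be the average of (6) over coalitions. Both terms on the right have nonnegative averages. Let $\sigma_d$ be the average of $\sigma(C)$ over the $d$-sets avoiding $\theta$, and let $\sigma_*=\langle\ell(\mathcal T)-H(A_{\mathcal T})\rangle\ge0$.

For each view, define
$$\varphi_m=\sum_{d=1}^{M-1}r^{d-1}\Big(\operatorname*{avg}_{|C|=d,\ m\notin C}x_{\mathcal T}(C)-\operatorname*{avg}_{|C|=d,\ m\in C}x_{\mathcal T}(C)\Big).$$
Then $\sum_m\varphi_m=0$. Telescoping, with $h_0=rD_0$, yields
$$S:=\sigma_*+\sum_{d=0}^{M-1}r^d\sigma_d=r\big(\ell-D_0+\langle\varphi_\theta\rangle\big)\ge0. \tag{7}$$

**Lemma 3.** *For every $M\ge2$, each of $D_0-D$, $\mathbb ES$, $\mathbb E|\varphi_m|$ and $\mathbb E_m|\varphi_m|$ is $\lesssim\rho$. Moreover, for every coalition and $1\le d\le M$,*
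$$y_d:=\operatorname*{avg}_{|C|=d}\mathbb E|x_{\mathcal T}(C)|\lesssim r^{-d}\rho .$$

*Proof:* Fix $C$ with $1\le|C|<M$, and put
$$\xi(C)=\rho+\sum_{m\notin C}\mathbb E_m\sigma(C)+\sum_{m\in C}\mathbb E_m\sigma(C\setminus m).$$
The average of $\xi(C)$ over $|C|=d$ is $\lesssim\rho+r^{-d}\mathbb ES$.

*Step 1: the answers are nearly independent.* Let $J_{\mathcal A}=\sum_{n\in\mathcal A}H(A_n|W_C)-H(A_{\mathcal A}|W_C)$, so that $0\le J_{\mathcal T}\le J_{\mathcal N}$. If $\theta\notin C$, concavity between $k=1$ and $k=N$ in Han's inequality gives
$$\sigma(C)\ge\frac{N-T}{N(N-1)}J_{\mathcal N}.$$
Hence $\mathbb E_mJ_{\mathcal T}\lesssim\xi(C)$ for $m\notin C$. By Lemma 1, this holds for every $m$.

*Step 2: the answers have nearly equal entropies.* We have
$$\sum_{n\in\mathcal T}H(A_n|W_C)-H(A|W_C)=J_{\mathcal T}-H(A|A_{\mathcal T},W_C).$$
If $\theta=m\in C$, the last entropy is $O(\sigma(C\setminus m))$ by (6). Comparing two coalitions that differ only in the servers $n,n'$ gives
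$$\mathbb E_m\big|H(A_n|W_C)-H(A_{n'}|W_C)\big|\lesssim\xi(C)\qquad(m\in C).$$
Since $T\ge2$, this difference is a function of a single view. Lemma 1 therefore extends the bound to every $m$.

*Step 3: recursion.* The bracket in (6) equals
$$\sum_{n\in\mathcal T}H(A_n|W_C)-r\sum_{n\in\mathcal N}H(A_n|W_C)-J_{\mathcal T}+rJ_{\mathcal N}.$$
For $m\notin C$, Steps 1 and 2 thus give $\mathbb E_m|x_{\mathcal T}(C)-rx_{\mathcal T}(C\cup m)|\lesssim\xi(C)$. By Lemma 1, the same holds under $\mathbb E$. Averaging gives $y_d-ry_{d+1}\lesssim\rho+r^{-d}\mathbb ES$. Since $y_M=0$,
$$y_d\lesssim r^{-d}(\rho+\mathbb ES).$$

*Step 4: closing the bound.* Each average in $\varphi_m$ runs over at least a $1/M$ fraction of the $d$-sets. So $\mathbb E|\varphi_m|\lesssim\rho+\mathbb ES$, and the same holds under $\mathbb E_m$ by Lemma 1. Using (7), $\sum_m\varphi_m=0$ and Lemma 1,
$$\mathbb ES+r(D_0-D)\le\frac rM\sum_m\langle\mathbb E_m\varphi_m-\mathbb E\varphi_m\rangle\lesssim\sqrt{\rho(\rho+\mathbb ES)}.$$
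Both terms on the left are nonnegative. Hence $\mathbb ES\lesssim\rho$, and all the claims follow. ∎

### B. Weights of Files in a View

From now on, $M$ is large. Let $z=1-\lambda^2/M$, and let $\mathbf d\in[0:M-1]$ be random with $\Pr(\mathbf d\ge d)=z^d$ on this range. Let $\mathbf C_m$ be a uniform $\mathbf d$-subset of $[1:M]\setminus m$.

The *weight* $w_m$ of file $m$ in a view is the average of $u_m(\mathcal T|\mathbf C_m)$. Let $\|w\|=\sum_mw_m$. For a realization, let $w^*$ be the maximum of $\|w\|$ over coalitions, and let $\Lambda$ be the average of $I(A;W_{\mathbf C_\theta})$. Finally, let $G(d)$ be the average of $I(A_{\mathcal T};W_C)$ over $|C|=d$.

**Lemma 4.** *In every realization, every view satisfies*
$$\|w\|\le2\lambda^2\operatorname*{avg}_{\mathbf d}G(\mathbf d)+\nu\le2\lambda^2(\Lambda+w_\theta)+\nu, \tag{8}$$
$$u_m(\mathcal T|\emptyset)\le w_m,\qquad u_m(\mathcal T|C)=O(\lambda^{2N}w_m)\ \text{ for }|C|\le N, \tag{9}$$
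$$\varphi_m\ge-O(\|w\|/M),\qquad|\varphi_m|=O(\|w\|). \tag{10}$$

*Proof:* Let $\bar u_m(d)$ be the average of $u_m(\mathcal T|C)$ over the $d$-sets avoiding $m$. Then $\sum_m\bar u_m(d)=M(G(d+1)-G(d))$, so
$$\|w\|\le\lambda^2\sum_{d=0}^{M-2}z^d\big(G(d+1)-G(d)\big)+Mz^{M-1}=\frac{\lambda^2}z\operatorname*{avg}_{\mathbf d}G(\mathbf d)+\nu .$$
A uniform $\mathbf d$-set can be coupled to lie inside $\mathbf C_\theta\cup\theta$. The chain rule then gives (8).

A fixed set of at most $N$ indices other than $m$ lies in $\mathbf C_m$ with probability $\Omega(\lambda^{-2N})$. Monotonicity of $u_m$ gives (9).

For (10), consider the term of $\varphi_m$ with sets of size $d+1$. It is $r^d$ times the average of $u_m(\mathcal T|C)-u_j(\mathcal T|C)$ over pairs $(C,j)$ with $|C|=d$, $j\notin C$ and $m\notin C\cup j$. The last condition has probability $(M-1-d)/M\ge1/(d+2)$. Also, $\bar u_j(d)\le z^{-d}w_j$ by monotonicity. Hence
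$$\varphi_m\ge-\frac{\|w\|}M\sum_{d\ge0}(d+2)(r/z)^d.$$
The second bound in (10) follows from $\sum_m\varphi_m=0$. ∎

### C. Large Weights Are Rare

The weights involve sets of about $M/\lambda^2$ files, for which the factor $r^{-d}$ in Lemma 3 is too large. We remove it with a quadratic potential that, under collusion, grows strictly faster than $r^{-d}$. Put $c=s/(2r)<1/2$ and
$$g_C(\mathcal A)=\ell(\mathcal A)-H(A_{\mathcal A}|W_C),\qquad\Phi_{\mathcal T}(C)=g_C(\mathcal T)^2-c\sum_{n\in\mathcal T}g_C(n)^2 .$$
We have $g_C(n)\ge0$ and $\sum_{n\in\mathcal T}g_C(n)\le g_C(\mathcal T)$. Thus $\Phi_{\mathcal T}(C)\ge(1-c)g_C(\mathcal T)^2$.

**Claim 1.** *There is a constant $c_1\in(1-c,1]$ such that the following hold for every $C$.*

1. *If $U=g_C(\mathcal N)$, then $\Phi_{\mathcal T}(C)\le U^2$ and $\langle\Phi_{\mathcal T}(C)\rangle\le r(1-c)U^2$.*
2. *If $g_C(\mathcal T)\ge V\ge0$ for every coalition, then $\langle\Phi_{\mathcal T}(C)\rangle\ge c_1V^2$.*

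*Proof:* We drop $C$ from the subscripts. Let $v_n=\ell_n-H(A_n|A_0,\dots,A_{n-1},W_C)\ge0$. Then $\sum_nv_n=U$ and $g(\mathcal T)\le\sum_{n\in\mathcal T}v_n\le U$.

By Han's inequality conditioned on $A_n$, the average of $g(\mathcal T)$ over $\mathcal T\ni n$ is at most $g(n)+\frac{T-1}{N-1}(U-g(n))$. Therefore
$$\langle g(\mathcal T)^2\rangle\le\Big\langle g(\mathcal T)\sum_{n\in\mathcal T}v_n\Big\rangle\le(r-s)U^2+s\sum_nv_ng(n)\le\Big(r-\frac s2\Big)U^2+\frac s2\sum_ng(n)^2 .$$
This proves part 1.

For part 2, we find a coalition with $g(\mathcal T)^2-\sum_{n\in\mathcal T}g(n)^2\ge2V^2/N^2$. If two servers have $g(n)\ge V/N$, take a coalition containing both, which is possible as $T\ge2$. Otherwise, take one omitting the server with the largest $g(n)$. So $c_1=1-c+2c/(N^2\binom NT)$ works. ∎

**Lemma 5.** *Let $t$ be a fixed negative power of $M$. For large $M$, $\Pr(w^*\ge t)\lesssim\rho/t^2$. The exponent hidden in $\lesssim$ does not depend on $t$.*

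*Proof:* Let $e=\max_{\mathcal T}|\ell(\mathcal T)-r/(1-r)|$. We have $0\le\ell(\mathcal T)-H(A_{\mathcal T})=O(S)$ and
$$0\le H(A_{\mathcal T})-H(A_{\mathcal T}|W_1)\le H(A_{\mathcal T}|W_2)-H(A_{\mathcal T}|W_1,W_2).$$
Lemma 3 for $d=1,2$ then gives $e\le e_1+O(r^M)$, for some $e_1\ge0$ with $\mathbb Ee_1\lesssim\rho$. Also, $\ell(\mathcal T^c)\le1+Ne$ for every coalition.

Let $t_d=4^{-d}$ and $d_2=\lfloor\alpha_2M\rfloor$. Here the constant $\alpha_2>0$ is so small that $4^{-\alpha_2}>r^{1-\alpha_2}$, which ensures $Mr^{M-d_2}=o(t_{d_2})$.

Take $\theta\notin C$ with $|C|=d<d_2$, and put $U=g_C(\mathcal N)\le NM$. By (3),
$$g_{C\cup\theta}(\mathcal T)\ge U+1-\ell(\mathcal T^c)\ge U-Ne .$$
Part 2 of Claim 1 gives $\langle\Phi_{\mathcal T}(C\cup\theta)\rangle\ge c_1U^2-2N^2Me$. Let $r_0=r(1-c)/c_1<r$. Using part 1, convexity of $(\cdot)_+$ and $c_1t_d\ge2t_{d+1}$, we get
$$\langle(\Phi_{\mathcal T}(C)-t_d)_+\rangle\le r(1-c)(U^2-t_d)_+\le r_0\langle(\Phi_{\mathcal T}(C\cup\theta)-t_{d+1})_+\rangle+2N^2Me_1 .$$

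Let $\Psi_d$ be the average of $\mathbb E\langle(\Phi_{\mathcal T}(C)-t_d)_+\rangle$ over $|C|=d$. Take $\mathbb E_m$ of the last display for $m\notin C$, apply Lemma 1 on both sides with a small $\zeta$, and average over $(C,m)$. For a constant $r_1<r$, this gives
$$\Psi_d-r_1\Psi_{d+1}\lesssim\rho\qquad(d<d_2).$$

For $|C|=d_2$, we have
$$\Phi_{\mathcal T}(C)\le NMg_C(\mathcal T)\le NM\big(e_1+|x_{\mathcal T}(C)|\big)+O(Mr^{M-d_2}).$$
So $\Psi_{d_2}\lesssim r^{-d_2}\rho$ by Lemma 3. Choose $\alpha_1>0$ with $r_1^{\alpha_2-\alpha_1}\le r^{\alpha_2}$, and let $d_1=\lfloor\alpha_1M\rfloor$. Iterating the recursion gives $\Psi_{d_1}\lesssim\rho$.

Since $I(A_{\mathcal T};W_C)\le g_C(\mathcal T)$,
$$G(d_1)^2\le2t_{d_1}+2\operatorname*{avg}_{|C|=d_1}(\Phi_{\mathcal T}(C)-t_{d_1})_+ .$$
Also, $\Pr(\mathbf d>d_1)=\nu$, so (8) gives $\|w\|\le2\lambda^2G(d_1)+\nu$. Markov's inequality and a union bound over coalitions finish the proof. ∎

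## V. A Matching Converse for All Schemes

Suppose each view is assigned a distribution $\pi$ on $[1:M]$, regarded as a guess of $\theta$. Its *score* is $Z=\ln(M\pi_\theta)$. The standard variational bound [13], which follows from the nonnegativity of relative entropy, states that
$$\rho\ge\mathbb E\langle Z\rangle. \tag{11}$$
We construct guesses whose scores pay for the download saved in each realization.

### A. The Guessing Rule

Fix $\beta'>\beta$ and a constant $K\ge1$, to be chosen later. Put
$$\eta=\beta'M^{-\gamma},\qquad\lambda'=\lambda+\ln(1-\eta),\qquad\tau=M^{-K},\qquad\delta=\lambda^{-2}.$$
Let $\psi(w)=\lambda^{-4}w\min\{1,(w/\tau)^2\}$, and define
$$\pi^0_m=\frac{1/M+\psi(w_m)}{1+\sum_j\psi(w_j)} .$$
Note that $\sum_j\psi(w_j)\le\psi(\|w\|)\le\lambda^{-4}\|w\|$.

**Definition 1.** File $m$ is *heavy* for $\mathcal T$ if $u_m(\mathcal T|C)\ge3/4$ for some $|C|\le1$.

Server $n$ is *pure with label $j$* if $\ell_n\le1+\delta$ and $I(A_n;W_j)\ge1-\delta$. The label is then unique, and $H(A_n|W_j)\le2\delta$.

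A view is *$j$-clean* if $j$ is its only heavy file and there is $\mathcal B\subseteq\mathcal T$, with $|\mathcal B|=1$ unless $T=N-1$, such that:

- $|\ell_n-1|\le\delta$ for $n\in\mathcal B$, and $\ell_n\le\delta$ for $n\in\mathcal T\setminus\mathcal B$;
- $I(A_{\mathcal B};W_j)\ge1-\delta$, and $I(A_{\mathcal B\setminus n};W_j)\le\delta$ for every $n\in\mathcal B$.

The guess is chosen as follows.

- *No heavy file:* Use the uniform distribution if $\|w\|<\tau^4$, and $\pi^0$ otherwise.
- *$j$-clean view:* Put mass $1-\eta$ on $j$, and spread mass $\eta$ uniformly over $[1:M]$.
- *Any other view:* Let $\mathcal H$ be the set of heavy files that are not labels of pure servers in $\mathcal T$. If there are none, let $\mathcal H$ contain all heavy files. Spread mass $1-\lambda^{-3}$ uniformly over $\mathcal H$, and add $\lambda^{-3}\pi^0$.

In a realization, a coalition is *fooled* if its view is $j$-clean for some $j\ne\theta$. Its score is then $\ln\eta$.

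A coalition is *informed* if $w_\theta\ge\lambda^{-2N-4}$, and $\chi$ denotes the indicator of this event. By (9), an uninformed coalition has
$$u_\theta(\mathcal T|C)=O(\lambda^{-4})\qquad(|C|\le N). \tag{12}$$
Directly from the rule, every coalition that is not fooled has
$$Z\ge\lambda\chi-O(\ln\lambda)-\lambda^{-4}\|w\|. \tag{13}$$

Every view with no heavy file has
$$Z\ge1.1\lambda\min(3/4,w_\theta)-\lambda^{-4}\|w\|-\tau M^{-1/4}. \tag{14}$$
This is immediate if $w_\theta<\tau M^{-1/3}$. Otherwise, it suffices to check $\ln(1+M\psi(w))\ge1.1\lambda w$ on $[\tau M^{-1/3},3/4]$. For $w\le\tau$, this follows from $M\psi(w)\ge3\lambda w$ and $\lambda w=o(1)$. For $w\ge\tau$, it follows from the concavity of $\ln(1+M\lambda^{-4}w)$ on $[0,3/4]$.

### B. An Inequality for Every Realization

Let $\tilde\varphi_m=\varphi_m\mathbf 1[\|w\|\le\tau]$, and define
$$\Gamma=\langle Z\rangle+\lambda'(1-r)\big(\ell-D_0+\langle\tilde\varphi_\theta\rangle\big).$$

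**Lemma 6.** *For large $M$, every realization satisfies*
$$\Gamma\ge-M\tau^{10}\,\mathbf 1[w^*\ge\tau^4]-O(\tau)\,\mathbf 1[w^*\ge1/M].$$

*Proof:* By (10) and $(1-r)D_0\le1$,
$$\Gamma\ge\langle Z\rangle+\lambda'\Delta-O\big(\lambda\min(\tau,w^*)/M\big). \tag{15}$$
Averaging (5) over $\mathbf C_\theta$ gives
$$\Delta+\langle w_\theta\rangle\ge(1-r)\Lambda. \tag{16}$$

**Case 1: no view has a heavy file.** If $w^*<\tau^4$, all scores vanish and $\tilde\varphi=\varphi$, so $\Gamma\ge0$ by (7). Assume $w^*\ge\tau^4$, and let $\omega$ be the maximum of $w_\theta$ over coalitions.

*(a) $\omega<w^*/\lambda^3$.* By (8), $\Lambda\ge w^*/(3\lambda^2)$. Then (16) gives $\Delta=\Omega(w^*/\lambda^2)$. All scores are at least $-\lambda^{-4}w^*$, so (15) gives $\Gamma\ge0$.

*(b) $\omega\ge w^*/\lambda^3$ and $w^*\le\tau$.* Here $\tilde\varphi=\varphi$, so $\Gamma\ge\langle Z\rangle$ by (7). If every coalition used $\pi^0$, the scores would sum to at least
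$$\ln(1+M\psi(\omega))-\tbinom NT\psi(w^*).$$
This is nonnegative, because $M\psi(\omega)\le1$ and $\psi(\omega)\ge\lambda^{-9}\psi(w^*)$. Using the uniform guess when $\|w\|<\tau^4$ lowers a score by at most $M\psi(\tau^4)\le M\tau^{10}$.

*(c) $\omega\ge w^*/\lambda^3$ and $w^*>\tau$.* By (5) with $C=\emptyset$ and (9), $\Delta\ge-\langle\min(3/4,w_\theta)\rangle$. Then (14) and (15) give
$$\Gamma\ge\Omega(\lambda\omega)-O(\lambda^{-4}w^*)-\tau M^{-1/4}\ge0.$$

**Case 2: some view has a heavy file, and no coalition is fooled.** By (9), $w^*\ge1/M$. It therefore suffices to show $\Gamma\ge-O(\tau)$. Put
$$X_{\mathcal T}=\ell(\mathcal T^c)-1+\chi,\qquad X=\langle X_{\mathcal T}\rangle+\langle(1-\chi)w_\theta\rangle .$$
By (4) and (12), each $X_{\mathcal T}\ge-O(\lambda^{-4})$. By (16), $X\ge(1-r)\Lambda\ge0$. Equations (8), (13) and (15) give $\Gamma\ge(\lambda-o(1))X-O(\ln\lambda)$. So we may assume $X\le\lambda^{-1/2}$, and then every $X_{\mathcal T}$ is $o(1)$.

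By (5) and (12), $I(A;W_{C'})=o(1)$ whenever $|C'|\le2$ and $\theta\notin C'$. For $m\ne\theta$ and $|C|\le1$, take $C'=(C\cup m)\setminus\theta$. Since $A$ determines $W_\theta$,
$$u_m(\mathcal T|C)\le I(A;W_{C'}|W_\theta)=I(A;W_{C'})=o(1).$$
Thus only $\theta$ can be heavy.

An informed coalition has $\ell(\mathcal T^c)=o(1)$, so $\theta$ is heavy for it by (4). Its score is at least $\lambda'$ if its view is clean, and at least $\lambda'-2\lambda^{-3}$ otherwise.

An uninformed coalition has no heavy file. By (8) and (14), its score is at least $\lambda w_\theta-2\lambda^{-2}\Lambda-\tau$. Therefore (15) gives
$$\Gamma\ge(\lambda-o(1))X-O(\tau)-2\lambda^{-3}\,\mathbf 1[\text{some informed view is not clean}].$$
This settles the case $X\ge\lambda^{-3}$.

If $X<\lambda^{-3}$, we show that every informed view is $\theta$-clean. Every coalition now satisfies $\ell(\mathcal T^c)=1-\chi+O(\lambda^{-3})$. Let $\mathcal T$ be informed, so that all servers outside it have $\ell_n=O(\lambda^{-3})$.

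Exchange a server $n\in\mathcal T$ with an outside server. The resulting coalition shows that $\ell_n$ is within $O(\lambda^{-3})$ of $0$ or $1$. In the latter case that coalition is uninformed, so $I(A_{\mathcal T\setminus n};W_\theta)=O(\lambda^{-4})$.

Let $\mathcal B$ consist of the servers with $\ell_n$ near $1$. Then $I(A_{\mathcal B};W_\theta)\ge1-O(\lambda^{-3})$, so $\mathcal B\neq\emptyset$. If $T\le N-2$, exchanging two members of $\mathcal B$ would give a coalition whose complement has total entropy near $2$. This is impossible, so $|\mathcal B|=1$ in that case. Hence the view is $\theta$-clean.

**Case 3: some coalition is fooled.** By (8) and $\Lambda\le\ell$, we have $\lambda^{-4}w^*=O(\lambda^{-2}\ell)$. Every score is at least $-O(\lambda)-O(\lambda^{-2}\ell)$. By (15), $\Gamma\ge0$ once $\ell$ exceeds a suitable constant.

So assume $\ell=O(1)$. Then $\lambda^{-4}w^*=o(1)$, and
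$$\Gamma\ge\langle Z\rangle+\lambda\Delta-o(1). \tag{17}$$

*(a) Some fooled view is $j$-clean with $|\mathcal B|\ge2$.* Then $T=N-1$ and $\gamma=1$. Write the fooled coalition as $\mathcal N\setminus b$. Since $\theta$ is not heavy for it, (4) gives $\ell_b\ge1/4$. Thus $\ell\ge9/4-o(1)$.

For $n\in\mathcal B$, Definition 1 gives $I(A_n;W_j|A_{\mathcal B\setminus n})\ge1-2\delta$, and so $H(A_n|A_{\mathcal B\setminus n},W_j)\le3\delta$. The other servers $n\ne b$ have $\ell_n\le\delta$. By (4), $\theta$ is heavy for every coalition $\mathcal N\setminus n$ with $n\ne b$. These $N-1$ coalitions are informed and not fooled. Then (13) and (17) give
$$N\Gamma\ge\lambda(\ell-2)-O(\ln\lambda)>0.$$

*(b) Every fooled view has $|\mathcal B|=1$.* Let $\mathcal F$ be the set of pure servers with labels other than $\theta$. Let $k=|\mathcal F|\ge1$, let $C$ be the set of their labels, and let $f$ be the fraction of fooled coalitions. A fooled coalition has exactly one server with $\ell_n>\delta$, and that server lies in $\mathcal F$. Hence it has $H(A_{\mathcal T}|W_C)=O(\delta)$.

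Put
$$Y_{\mathcal T}=\ell(\mathcal T^c\setminus\mathcal F)-1+\chi\,\mathbf 1[\text{not fooled}],\qquad P=\big\langle(Z-\lambda\chi)\,\mathbf 1[\text{not fooled}]\big\rangle .$$
By (4) and (12), each $Y_{\mathcal T}\ge-O(\delta)$. By (13), $P\ge-O(\ln\lambda)$. Since $\ell(\mathcal F)\ge k(1-\delta)$ and $1-r=\gamma s$, inequality (17) yields
$$\Gamma\ge\lambda\big[\langle Y_{\mathcal T}\rangle+\gamma(ks-f)\big]+f\ln\beta'+P-o(1). \tag{18}$$

The bound on $Y_{\mathcal T}$ for a fooled coalition shows that some server $b\notin\mathcal F$ has $\ell_b>\delta$. Every fooled coalition contains a member of $\mathcal F$ and omits $b$, so $f\le ks$. The difference $ks-f$ is a multiple of $1/\binom NT$. By (18), we may therefore assume
$$f=ks,\qquad\langle Y_{\mathcal T}\rangle\le\lambda^{-1/2}.$$

Fix $a\in\mathcal F$. Since $f=ks$, every coalition containing $a$ and omitting $b$ is fooled. As $2\le T<N$, any third server belongs to such a coalition, and so has $\ell_n\le\delta$. Thus $\mathcal F=\{a\}$ and $f=s$. Every $Y_{\mathcal T}$ is $o(1)$, so $\ell_b=1+o(1)$.

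Let $j$ be the label of $a$. By (3), $H(A|W_j,W_\theta)=o(1)$, so only $\theta$ and $j$ can be heavy.

A coalition omitting both $a$ and $b$ has no heavy file. It is uninformed because $Y_{\mathcal T}=o(1)$, and its score is at least $-o(1)$. For a coalition containing $b$, the file $\theta$ is heavy by (4). The guessing rule gives the following lower bounds on $\pi_\theta$, up to $o(1)$.

| | Contains $b$ but not $a$ (fraction $s$) | Contains both (fraction $r-s$) |
|---|---|---|
| $b$ is pure (its label is then $\theta$) | $1$ | $1/2$ |
| $b$ is not pure | $1/2$ | $1$ |

Hence $P\ge-\max(s,r-s)\ln2-o(1)=-s\ln\beta-o(1)$. Finally, (18) gives
$$\Gamma\ge s\ln(\beta'/\beta)-o(1)>0.\qquad∎$$

### C. The Rate-Privacy Trade-off

**Theorem 2.** *Let $2\le T<N$. As $M\to\infty$, uniformly in $1\le D\le D_0$,*
$$\rho^*(D)\ge\left(1-\frac{\beta+o(1)}{M^\gamma\ln M}\right)\rho_{\mathsf{SJ}}(D).$$
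*Moreover, there is $c_N>0$ such that $\rho^*(D)\ge c_N\,\rho_{\mathsf{SJ}}(D)$ for all $M\ge2$ and $1\le D\le D_0$.*

*Proof:* The functions $\tilde\varphi_m$ sum to zero, and they are $O(\tau)$ by (10). Lemmas 1 and 3 give
$$|\mathbb E\tilde\varphi_\theta|=\Big|\frac1M\sum_m(\mathbb E_m\tilde\varphi_m-\mathbb E\tilde\varphi_m)\Big|\lesssim\sqrt\tau\,\rho .$$
By Lemma 5, the two error terms in Lemma 6 have expectations $\lesssim\tau^2\rho$ and $\lesssim\tau\rho$. Taking expectations in Lemma 6 and using (11), we obtain
$$\lambda'(1-r)(D_0-D)-\rho\lesssim\sqrt\tau\,\rho .$$
The hidden exponent does not depend on $K$. We can therefore choose $K$ so that, for large $M$,
$$(1+M^{-\gamma-1})\rho\ge\lambda'(1-r)(D_0-D)=\frac{\lambda'}\lambda(1-r^{M-1})\,\rho_{\mathsf{SJ}}(D).$$
Here $\lambda'=\lambda-(\beta'+o(1))M^{-\gamma}$, and $\beta'>\beta$ is arbitrary. This proves the first claim, and also the second for all large $M$. For the finitely many remaining $M$, the second claim follows from $D_0-D\lesssim\rho$ in Lemma 3. ∎

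Theorems 1 and 2 together give (2).

**Remark 1.** Theorem 2 fails for $T=1$. The TSC scheme [8] has cost $D_0$, and its download takes two different values with positive probability. As in [5], reweight its randomness by factors $1\pm O(\epsilon)$ in favour of the smaller value. This saves $\Theta(\epsilon)$ in cost and leaks $O(\epsilon^2)$. So for every fixed $M\ge2$, we have $\rho^*(D)=O((D_0-D)^2)$, and $\rho^*(D)/\rho_{\mathsf{SJ}}(D)\to0$ as $D\to D_0$. For $2\le T<N$, Lemma 3 rules out this square-root saving for all schemes.

## VI. Conclusion

For $2\le T<N$, the time-sharing trade-off of [1] under mutual information leakage can be improved at every intermediate rate. For many files, the largest possible relative improvement is $(\beta+o(1))/(M^{(N-1)/T}\ln M)$, and an occasional decoy attains it away from rate $1$. The converse holds down to zero leakage because two colluding servers can compare the entropies of their answers.

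Our argument does not determine $\rho^*(D)$ exactly for a given $M$. We have not estimated $c_N$, or how large $M$ must be for (2) to be accurate. Maximal leakage and MDS-coded storage are not treated here.
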